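\documentclass[11pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.25in]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\CC}{\mathbb{C}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\RR}{\mathbb{R}}

\title{A criterion for subspace reachability by way of one linear form}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Everett gave a criterion under which one can decide whether the orbit of a rational vector $x$ under a rational matrix $A$ reaches a rational subspace $U$: the target should meet a certain computable subspace $W$ only at the origin. We give a short proof that uses a single linear form and bounds the hitting time explicitly. It needs no Jordan forms, angles, or reduction to non-degenerate instances. The proof applies to every $x$, with $\dim W$ read off the minimal polynomial of $x$. Whenever this number is at most Everett's value $p$, which is read off the minimal polynomial of $A$, we also obtain $\dim W=p$. This includes every orbit attracted to a $p$-dimensional subspace, as the original argument requires. Taken literally, Everett's non-triviality hypothesis admits other starting points as well. We do not obtain dimension $p$ for those, and we show that doing so is equivalent to deciding Skolem's Problem in general.
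\end{abstract}

\maketitle

\tableofcontents

\section{Introduction}

\subsection{Orbit Problem Overview}

An instance $(A,x,U)$ of the higher-dimensional \emph{Orbit Problem} consists of a matrix $A\in\QQ^{d\times d}$, a vector $x\in\QQ^d$, and a subspace $U\subseteq\RR^d$ given by a rational basis. The question is whether $A^nx\in U$ for some $n\in\NN=\{0,1,\dots\}$. Kannan and Lipton raised it after solving the version whose target is a point \cite{KL86}. Hyperplane targets give \emph{Skolem's Problem}, which asks whether a linear recurrence sequence has a zero term.

Chonev, Ouaknine, and Worrell settled targets of dimension at most three \cite{COW16}, and Bacik and Varonka settled targets of dimension logarithmic in the inherent dimension of the orbit \cite{BV26}. Both results rest on transcendental number theory. Everett \cite[Theorem~1]{Eve24} proposed an elementary criterion that restricts the position of the target: it should be disjoint, apart from the origin, from the subspace that attracts the orbit in projective space. Our purpose is to give a short proof of this criterion.

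\subsection{Statement of Results}

Among the roots of largest modulus of a non-zero polynomial $g$, call those of largest multiplicity the \emph{leading roots}, and let $p(g)$ be the number of distinct leading roots. Write $\mu_A$ for the minimal polynomial of $A$. Write $\mu_x$ for the minimal polynomial of $x$, the monic polynomial $g$ of least degree with $g(A)x=0$. It divides $\mu_A$.

\begin{theorem}\label{thmMain}
Let $A\in\QQ^{d\times d}$ and $x\in\QQ^d$ be arbitrary. From $A$ and $x$ one can compute a subspace $W_x\subseteq\RR^d$ of dimension $p(\mu_x)$ with the following property: given any rational subspace $U$ with $W_x\cap U=\{0\}$, one can decide whether $A^nx\in U$ for some $n\in\NN$.

If $p(\mu_x)\le p(\mu_A)$, one can also compute a subspace $W$ with this property whose dimension is exactly $p=p(\mu_A)$.
\end{theorem}

The second assertion is the conclusion of Everett's theorem. He assumes that $x$ is \emph{non-trivial}, in order to exclude a collapse to lower dimension, and indicates in a footnote that a similar statement holds for all $x$. The first assertion is such a statement.

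The inequality $p(\mu_x)\le p(\mu_A)$ holds as soon as one leading root of $\mu_A$ keeps its multiplicity in $\mu_x$, for then every leading root of $\mu_x$ is a leading root of $\mu_A$. In particular, it holds in each of these cases:
\begin{itemize}
\item the orbit spans $\RR^d$;
\item $A$ is diagonalizable and $x$ has a non-zero component in each eigenspace;
\item $x$ has a non-zero last coordinate in each upper triangular Jordan block of $A$, or just in one largest block of one leading root.
\end{itemize}

The other two results are not used to prove Theorem~\ref{thmMain}. They compare its scope with that of the original. Say that a subspace $V\subseteq\RR^d$ \emph{attracts} the orbit if $\operatorname{dist}(A^nx,V)/\|A^nx\|\to0$.

\begin{proposition}\label{propAttract}
If the orbit does not contain $0$, then $W_x$ is the smallest subspace that attracts it.
\end{proposition}

Everett's proof takes for $W$ an attracting subspace of dimension $p(\mu_A)$. Whenever such a subspace exists, it contains $W_x$. Theorem~\ref{thmMain} then gives his conclusion for that same subspace and all the same targets.

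One qualification is needed. In \cite[Section~2]{Eve24}, non-triviality is defined to mean only that $x$ has \emph{some} non-zero coordinate in each Jordan block. This does not guarantee an attracting subspace of dimension $p(\mu_A)$. For example,
\[
A=\begin{pmatrix}5&1\\0&5\end{pmatrix}\oplus\begin{pmatrix}3&4\\-4&3\end{pmatrix},
\qquad x=(1,0,1,0)^\top
\]
has $p(\mu_A)=1$, while $\mu_x=(t-5)(t^2-6t+25)$ has three leading roots. For such points the original argument fails, and ours gives dimension $p(\mu_x)$ only. We do not prove the statement with dimension $p(\mu_A)$ under that literal definition, which turns out to contain all of Skolem's Problem.

\begin{proposition}\label{propSkolem}
The following are equivalent.
\begin{enumerate}
\item[(a)] The second assertion of Theorem~\ref{thmMain} remains true when the hypothesis $p(\mu_x)\le p(\mu_A)$ is replaced by the hypothesis that $x$ has some non-zero coordinate in each Jordan block of $A$.
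\item[(b)] Skolem's Problem is decidable for all rational linear recurrence sequences.
\end{enumerate}
\end{proposition}

\subsection{Overview of Techniques}

The proof in \cite{Eve24} follows the direction of the whole vector $A^nx$. It reduces to non-degenerate instances and passes to the real Jordan form. It then proves convergence in projective space for one block, for blocks of equal modulus, and for blocks of different moduli. Finally it measures the angle between $W$ and $U$ by a singular value decomposition.

We follow one number. The orbit is a sum of terms $n^k\lambda^nv$ with linearly independent vectors $v$, and the vectors of the fastest growing terms span $W_x$. If $W_x\cap U=\{0\}$, some complex linear form vanishes on $U$ and on all of these fastest vectors but one. After the form is applied, a single term outgrows the rest, so the result can vanish only for small $n$. The fastest terms never have to be compared with one another. This is why real roots, conjugate pairs, and roots of unity need no separate treatment.

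\subsection{Related Work}

The criterion is Everett's, and the ingredients of our proof are known. The closest work in method is that of Bacik and Varonka \cite[Section~3.1]{BV26}. They take linear combinations of the recurrence sequences defining the target so as to eliminate dominant roots, and then apply the theorems of Mignotte--Shorey--Tijdeman and Vereshchagin, which use linear forms in logarithms. Our observation is that Everett's hypothesis lets the same elimination leave exactly one fastest term, after which the triangle inequality suffices.

Lemma~\ref{lemExpansion} is the classical closed form of a recurrence. Our proof of it is a variant of the ``Master System'' of \cite[Section~3]{COW16}. Bounding zeros by means of a single dominant term is folklore; see \cite{Sha19} for explicit bounds in the case of simple roots. Linear forms also serve as certificates of non-reachability for point targets in \cite{dOPHB18}.

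Preprints of December 2026, among them \cite{Bac26,JH26}, announce that Skolem's Problem is decidable in every order. This would decide all instances of the Orbit Problem and, in particular, give statement (a) of Proposition~\ref{propSkolem}. The first relies on the machinery behind an effective Vojta inequality, and the second is a sixty-page argument with a computer-checked input. We use neither.

\section{Preliminary results}

Throughout, ``compute'' and ``decide'' refer to a single algorithm for all admissible inputs. We use the standard fact that arithmetic, root finding, complex conjugation, and comparison of moduli are effective for algebraic numbers; see \cite[Section~A.1]{COW16}. A subspace is computed by giving a basis with algebraic entries. The polynomial $\mu_x\in\QQ[t]$ is obtained from the first linear dependence among $x,Ax,A^2x,\dots$. We put $0^0=1$.

\begin{lemma}\label{lemExpansion}
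Let $\mu_x=\prod_\lambda(t-\lambda)^{m_\lambda}$, and suppose $\mu_x(0)\ne0$. There are unique vectors $v_{\lambda,k}\in\CC^d$, $0\le k<m_\lambda$, such that
\begin{equation}\label{eqExpansion}
A^nx=\sum_{\lambda,k}n^k\lambda^n\,v_{\lambda,k}\qquad(n\in\NN).
\end{equation}
They are linearly independent and computable, and $v_{\bar\lambda,k}=\overline{v_{\lambda,k}}$.
\end{lemma}

\begin{proof}
Let $D=\deg\mu_x$ and $\partial=t\,\frac{d}{dt}$. If a non-zero polynomial vanishes at $\lambda\neq0$, then $\partial$ lowers its order of vanishing there by exactly one. So the kernel of
\[
T\colon\CC[t]\to\CC^D,\qquad Tg=\bigl((\partial^kg)(\lambda)\bigr)_{\lambda,\ 0\le k<m_\lambda},
\]
consists of the multiples of $\mu_x$, and $T$ is onto by a count of dimensions. The map $g\mapsto g(A)x$ has the same kernel. Hence $g(A)x=M\,Tg$ for a unique $d\times D$ matrix $M$, and $M$ is injective. Since $T(t^n)=(n^k\lambda^n)_{\lambda,k}$, equation \eqref{eqExpansion} says precisely that the $v_{\lambda,k}$ are the columns of $M$. They are computed by solving \eqref{eqExpansion} for $n<D$. The last claim follows from uniqueness on conjugating \eqref{eqExpansion}.
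\end{proof}

\section{Proofs of Theorems}

\subsection{The decision procedure}

\begin{proof}[Proof of Theorem~\ref{thmMain}]
Write $\mu_x=t^e\mu$ with $\mu(0)\ne0$. If $\mu=1$, then $A^ex=0$ lies in every target, and any subspace of the required dimension will do. Otherwise, test the times $n<e$ directly and replace $x$ by $A^ex$, whose minimal polynomial $\mu$ has the same leading roots. Now Lemma~\ref{lemExpansion} applies.

\begin{enumerate}
\item \emph{The subspace.} Let $\lambda_1,\dots,\lambda_q$ be the leading roots, with common modulus $\rho$ and common multiplicity $m$, and put $w_i=v_{\lambda_i,m-1}$. The $w_i$ are independent and are permuted by conjugation. So their real and imaginary parts span a subspace $W_x\subseteq\RR^d$ of dimension $q=p(\mu_x)$, whose complex span has basis $w_1,\dots,w_q$.

\item \emph{The linear form.} Suppose $W_x\cap U=\{0\}$. Then the $w_i$ together with a basis of $U$ are independent over $\CC$. Solve for a linear form $f$ on $\CC^d$ with
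\[
f|_U=0,\qquad f(w_1)=1,\qquad f(w_i)=0\quad(2\le i\le q).
\]

\item \emph{The bound.} Suppose $A^nx\in U$ with $n\ge1$. Apply $f$ to \eqref{eqExpansion} and divide by $n^{m-1}\lambda_1^n$. The triangle inequality gives
\[
1\le{\sum}'\,|f(v_{\lambda,k})|\;r_{\lambda,k}(n),
\qquad r_{\lambda,k}(n)=n^{k-m+1}\bigl(|\lambda|/\rho\bigr)^n,
\]
where $\sum'$ omits the pairs $(\lambda_i,m-1)$. Each remaining pair satisfies $r_{\lambda,k}(n)\le C_{\lambda,k}/n$ for an explicit constant. Indeed, if $|\lambda|=\rho$, then $k\le m-2$ and we take $C_{\lambda,k}=1$. Otherwise $\delta=1-|\lambda|/\rho$ is positive, and
\[
r_{\lambda,k}(n)\le\frac{n^k}{\exp(\delta n)}\le\frac{n^k\,(k+1)!}{(\delta n)^{k+1}},
\]
so we take $C_{\lambda,k}=(k+1)!/\delta^{k+1}$. Therefore
\begin{equation}\label{eqBound}
n\le N:={\sum}'\,C_{\lambda,k}\,|f(v_{\lambda,k})|.
\end{equation}
Compute the real algebraic number $N$ and test whether $A^nx\in U$ for each integer $0\le n\le N$.
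\end{enumerate}

If $q\le p(\mu_A)$, adjoin standard basis vectors to $W_x$ to obtain a subspace $W$ of dimension $p(\mu_A)$. Then $W\cap U=\{0\}$ implies $W_x\cap U=\{0\}$, and the same procedure applies.
\end{proof}

\subsection{The scope of the criterion}

Theorem~\ref{thmMain} is now proved. It remains to justify the comparison with the original statement.

\begin{proof}[Proof of Proposition~\ref{propAttract}]
Dropping finitely many points of the orbit does not affect attraction, so we keep the notation above. Put $\zeta_i=\lambda_i/\rho$; these are distinct numbers of modulus one. By the estimates on $r_{\lambda,k}$,
\[
\frac{A^nx}{n^{m-1}\rho^n}=\sum_{i=1}^q\zeta_i^nw_i+O(1/n).
\]
As the $w_i$ are independent, the norm of the sum lies between two positive constants. Hence $V$ attracts the orbit if and only if $\sum_i\zeta_i^n\ell(w_i)\to0$ for every linear form $\ell$ vanishing on $V$. This holds when $W_x\subseteq V$. Conversely, if it holds, multiply by $\zeta_j^{-n}$, average over $1\le n\le K$, and let $K\to\infty$. We get $\ell(w_j)=0$ for all $j$ and all such $\ell$, so $W_x\subseteq V$.
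\end{proof}

The last proof uses three classical facts. First, sums and products of rational linear recurrence sequences are effectively computable rational linear recurrence sequences. Second, after finitely many terms are dropped, such a sequence splits effectively along residue classes into sequences that are identically zero or \emph{non-degenerate}. The latter means that the roots of the minimal recurrence polynomial are non-zero and that no quotient of two distinct roots is a root of unity. For both facts see \cite{EvdPSW03}. Third, Pringsheim's theorem states that a power series with non-negative coefficients and radius of convergence $0<R<\infty$ is singular at $R$ \cite[Theorem~IV.6]{FS09}.

\begin{proof}[Proof of Proposition~\ref{propSkolem}]
Assume (b). If $U$ is the common kernel of rational linear forms $\ell_i$, the hitting times are the zeros of the recurrence sequence $\sum_i\ell_i(A^nx)^2$. So every instance is decidable, and (a) holds with any $W$ of the right dimension.

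Assume (a), and let $(u_n)$ be a rational linear recurrence sequence. After squaring and then splitting it, we may suppose that it is non-negative, non-degenerate, and not identically zero. Let $\mu$ be its minimal recurrence polynomial, $D$ the degree of $\mu$, and $\rho$ the largest modulus of a root. The poles of $\sum u_nz^n$ are the reciprocals of the roots of $\mu$, so $\mu(\rho)=0$ by Pringsheim's theorem. Let $h$ be the monic irreducible factor of $\mu$ over $\QQ$ that vanishes at $\rho$.

We claim that the set $S$ of roots of $h$ of modulus $\rho$ is $\{\rho\}$. This is a known fact (see \cite{Boy94}), and we include the argument. Put $s=|S|$. Since $S$ is closed under conjugation, $\prod_{\lambda\in S}\lambda=\varepsilon\rho^s$ with $\varepsilon=\pm1$. Given $\alpha\in S$, choose an automorphism $\sigma$ of the splitting field of $h$ with $\sigma(\rho)=\alpha$. Then $\prod_{\lambda\in S}\sigma(\lambda)=\varepsilon\alpha^s$ has modulus $\rho^s$, and no factor has modulus above $\rho$. So $\sigma(S)=S$ and $\alpha^s=\rho^s$. Non-degeneracy gives $\alpha=\rho$.

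Let $d=\deg(\mu h^D)$ and $x=(u_0,\dots,u_{d-1})^\top$. Let $A$ be the companion matrix of $\mu h^D$, arranged so that $A^nx=(u_n,\dots,u_{n+d-1})^\top$. Then $\mu_A=\mu h^D$ and $\mu_x=\mu$. These polynomials have the same roots, and a companion matrix has one Jordan block for each eigenvalue. So $x$ has a non-zero component in every block. In $\mu_A$ the root $\rho$ has multiplicity greater than $D$, while by the claim every other root of modulus $\rho$ has multiplicity at most $D$. Thus $p(\mu_A)=1$, and (a) provides a line $W$.

We finish with the coordinate hyperplanes that Everett uses in his application to Skolem's Problem \cite[Section~3]{Eve24}. Choose a coordinate $y_j$, $0\le j<d$, that does not vanish on $W$, and let $U=\{y:y_j=0\}$. Then $W\cap U=\{0\}$, so by (a) we can decide whether $u_{n+j}=0$ for some $n\in\NN$. The first $j$ terms are checked directly.
\end{proof}

\section{Concluding remarks}

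The bound \eqref{eqBound} supplies a stopping rule, which convergence of angles alone does not. Take
\[
A=\begin{pmatrix}1&1\\0&1\end{pmatrix},\qquad x=(-a,1)^\top,
\]
with $a$ a positive integer, and let $U$ be the vertical axis. Then $W_x$ is the horizontal axis. For large $a$ the orbit starts at an arbitrarily small angle from $W_x$, yet it reaches the perpendicular line $U$ at time $a$. One therefore cannot stop when the orbit first makes a smaller angle with $W_x$ than $U$ does. In this example \eqref{eqBound} gives exactly $N=a$.

The hypothesis $W_x\cap U=\{0\}$ was used only to find $f$. The procedure therefore works whenever just one of the $w_i$ lies outside the complex span of $U$ and the other $w_j$. If there is no such $i$, every form vanishing on $U$ retains either none of the fastest terms or at least two. One must then look at slower terms or control cancellation, as is done in \cite{COW16,BV26}.

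\end{document}
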